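# A Short Convergence Proof for a Nonconvex Constrained Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dao's convergence theorem for the constrained bundle method with downshifted tangents and proximity control. At each feasible point the objective is lower-$C^1$ or upper-$C^1$ and the constraint function is lower-$C^1$. The method starts at a feasible point with bounded feasible level set. A single local estimate shows both that every inner loop ends and that every accumulation point of the serious iterates is critical. Recycled planes, if used, must satisfy a condition implied by the bound on which the original proof relies. An example shows that some such condition is necessary.

*Keywords:* Bundle method, proximity control, downshifted tangent, global convergence, lower-$C^1$ function, upper-$C^1$ function

## 1. Introduction

Bundle methods minimize a nonsmooth function with the help of polyhedral models built from subgradients. They originate with Lemaréchal [8]. Kiwiel [7] kept the models small by aggregation, and Mifflin [9] handled nonconvex functions by shifting tangents downwards. Noll, Prot and Rondepierre [12] and Noll [10] developed proximity control rules under which all accumulation points of the serious iterates are critical, and Gabarrou, Alazard and Noll [6] treated constrained problems with lower-$C^1$ data.

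Dao [3] extended this theory to the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x)\leqslant 0,\quad x\in\mathbf C,\end{array}\tag{1}$$

where $\mathbf C\subset\mathbb R^n$ is closed and convex, $h$ is lower-$C^1$, and $f$ is lower-$C^1$ or upper-$C^1$ at each feasible point. The main result, [3, Theorem 9.1], concerns a feasible start with bounded feasible level set. It says that the method stops at a Fritz John point or accumulates only at such points.

The proof in [3] introduces an upper envelope of all cutting planes, computes its subdifferential, and establishes its joint upper semicontinuity. Four limit arguments follow, two for the inner loop and two for the outer loop, and one of them needs results on semismooth functions. For linear constraints, Dao, Gwinner, Noll and Ovcharova [4] obtain a related theorem by checking the oracle axioms of [10] and invoking the convergence theorem proved there. That theory also works with the envelope, as does its trust-region version [11].

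We prove Dao's theorem from one observation. Near a noncritical feasible point there is a point $u\in\mathbf C$ at which all the relevant cutting planes are at most $-\eta$, for a fixed $\eta>0$ (Lemma 5.1). This inequality survives maxima, aggregation and downshifting. It bounds the proximity parameter from above and the predicted decrease from below, so the inner loop ends and lowers $f$ by a fixed amount (Proposition 6.1). Applied at a serious iterate, this gives finite termination. Applied at an accumulation point, it gives criticality. We need no calculus for the envelope, no semismoothness and no limits of aggregate subgradients, and we use no result of [3].

The algorithm has an optional step that recycles planes from the preceding inner loop. The proof in [3] relies on all planes lying below the envelope [3, Lemma 6.1(i)]. For recycled planes this is an assumption, and the theorem is false if recycling is unrestricted (Example 7.3). We therefore make a condition (R) explicit. It holds whenever the bound used in [3] holds, and also whenever planes are recycled only a bounded number of times.

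Several ingredients are known. Lemma 4.1 goes back to Spingarn [16], and Lemma 4.2 is estimate (15) of [3], called strictness in [4, 10]. We prove both. Comparing the trial step with points of a segment is standard for convex bundle methods, where $u$ is a minimizer; see [15, Chapter 7] and [5]. The bound on the proximity parameter imitates the lower bound on a trust-region radius [2, Section 6.4]. The treatment of null steps with a constant parameter is the classical one from [7], also used in [3]. Deducing criticality from locally uniform decrease is Polak's scheme [13, Section 1.2]. Our contribution is the direct construction of $u$ and its use to settle both loops at once.

Sections 2 and 3 describe the problem and the algorithm. Sections 4 and 5 give a lower and an upper estimate for cutting planes. Section 6 combines them, and Section 7 deduces the theorem.

## 2. Progress function

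Let $\mathcal F=\{x\in\mathbf C:h(x)\leqslant0\}$. The following hypotheses, which are those of [3, Theorem 9.1], hold throughout. The two function classes are defined in Section 4.

**(H)** The functions $f$ and $h$ are locally Lipschitz on $\mathbb R^n$. At each point of $\mathcal F$, $f$ is lower-$C^1$ or upper-$C^1$, and $h$ is lower-$C^1$. The starting point $x^1$ lies in $\mathcal F$, and $S=\{x^1\}\cup\{x\in\mathcal F:f(x)<f(x^1)\}$ is bounded.

We use the basic properties of the Clarke subdifferential of a locally Lipschitz function $p$ [1, Propositions 2.1.2, 2.1.5, 2.3.1 and 2.3.12]. The set $\partial p(x)$ is nonempty, compact, convex, and bounded by the local Lipschitz constant. Its support function in direction $v$ is at least $\limsup_{t\downarrow0}(p(x+tv)-p(x))/t$. The map $\partial p$ is upper semicontinuous, and $\partial(-p)=-\partial p$. Finally, a subgradient of a finite maximum is a convex combination of subgradients of the active functions (the *max rule*).

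The progress function of [3] will only be needed at feasible $x$, where it equals

$$F(y,x)=\max\{f(y)-f(x),\,h(y)\}.$$

Thus $F(x,x)=0$. Let $\partial_1$ denote the subdifferential in the first variable. By the max rule, each $g\in\partial_1F(y,x)$ satisfies

$$g=\nu g_f+(1-\nu)g_h,\qquad F(y,x)=\nu\,(f(y)-f(x))+(1-\nu)\,h(y)\tag{2}$$

for some $\nu\in[0,1]$, $g_f\in\partial f(y)$ and $g_h\in\partial h(y)$.

We call $x\in\mathcal F$ *critical* if $0\in\partial_1F(x,x)+N_{\mathbf C}(x)$, where $N_{\mathbf C}$ is the normal cone. By (2) with $y=x$, a critical point is a *Fritz John point* of (1), that is,

$$0\in\nu\,\partial f(x)+(1-\nu)\,\partial h(x)+N_{\mathbf C}(x),\qquad(1-\nu)h(x)=0\tag{3}$$

for some $\nu\in[0,1]$. If $\nu>0$, then $x$ is a *Karush–Kuhn–Tucker point*. If $\nu=0$, then $h(x)=0$ and $0\in\partial h(x)+N_{\mathbf C}(x)$, and $x$ is called a *critical point of constraint violation*.

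## 3. Proximity control algorithm

A *plane* is an affine function on $\mathbb R^n$. Fix $c>0$. For $x\in\mathcal F$, $y\in\mathbb R^n$ and $g\in\partial_1F(y,x)$, the downshifted tangent, or *cut*, is the plane

$$m_{y,g}(\cdot,x)=\min\{F(y,x)+g^\top(x-y),\,-c\|y-x\|^2\}+g^\top(\cdot-x).\tag{4}$$

For $y=x$ it reduces to the *exactness plane* $g^\top(\cdot-x)$. The following is Algorithm 5.1 of [3] with a feasible start.

**Algorithm 3.1.** Fix $0<\gamma<\tilde\gamma<1$, $\gamma<\Gamma<1$, $\theta>1$, $\kappa,q,\tau_1^\sharp>0$ and $T>q+\kappa$. Start with $j=1$.

**Step 1** (Stopping test). Put $x=x^j$ and stop if $x$ is critical. Otherwise choose a symmetric matrix $Q=Q_j$ with $-qI\preceq Q\preceq qI$.

**Step 2** (Start of the inner loop). Put $k=1$ and $\tau_1=\min\{T,\max\{\tau_j^\sharp,\kappa-\lambda_{\min}(Q)\}\}$. Choose an exactness plane $m_0=g_0^\top(\cdot-x)$, where $g_0\in\partial_1F(x,x)$ is taken in $\partial f(x)$. Let $\phi_1$ be the maximum of $m_0$ and, optionally if $j>1$, finitely many *recycled planes*

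$$m-\max\{0,\;m(x^j)+c\|x^j-x^{j-1}\|^2\},$$

where $m$ is a plane of the preceding inner loop.

**Step 3** (Tangent program). With $H_k=Q+\tau_kI$, let $y^k$ minimize

$$\Psi_k(y)=\phi_k(y)+\tfrac12(y-x)^\top H_k(y-x)$$

over $\mathbf C$. Put $d_k=y^k-x$. The *predicted decrease* is $\delta_k=-\phi_k(y^k)-\frac12d_k^\top Qd_k$.

**Step 4** (Acceptance test). If $F(y^k,x)\leqslant-\gamma\delta_k$, then $y^k$ is a *serious step*. In that case put $x^{j+1}=y^k$, and put $\tau_{j+1}^\sharp=\tau_k/\theta$ if $F(y^k,x)\leqslant-\Gamma\delta_k$ and $\tau_{j+1}^\sharp=\tau_k$ if not; then increase $j$ and go to Step 1. Otherwise $y^k$ is a *null step*.

**Step 5** (Model update). Choose $g_k\in\partial_1F(y^k,x)$ and put $m_k=m_{y^k,g_k}(\cdot,x)$. Let $\phi_{k+1}$ be the maximum of $m_0$, $m_k$, the aggregate plane $m_k^*$ defined below, and any selection of the planes of $\phi_k$.

**Step 6** (Proximity control). Let $M_k=\max\{m_0(y^k),m_k(y^k)\}+\frac12d_k^\top Qd_k$. Put $\tau_{k+1}=\theta\tau_k$ if $M_k\leqslant-\tilde\gamma\delta_k$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 3.

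We will see that $\delta_k>0$, so Steps 4 and 6 agree with the quotient tests in [3]. The optimality condition in Step 3 provides a convex combination $m_k^*$ of the planes of $\phi_k$ active at $y^k$ such that

$$0\in\nabla m_k^*+H_kd_k+N_{\mathbf C}(y^k).$$

This is the *aggregate plane*. It satisfies $m_k^*(y^k)=\phi_k(y^k)$ and $m_k^*\leqslant\phi_k$, and hence

$$\max\{m_0,m_k,m_k^*\}\leqslant\phi_{k+1}\leqslant\max\{\phi_k,m_k\}.\tag{5}$$

Every plane of the loop is nonpositive at $x$, so $\phi_k(x)=0$.

Write $\psi_k=\Psi_k(y^k)$ and $\lambda_k=\lambda_{\min}(H_k)$. The rules for $\tau_k$ give $0<\tau_1\leqslant T$, $\lambda_k\geqslant\kappa$ and $|\lambda_k-\tau_k|\leqslant q$.

**Lemma 3.2.** *In an inner loop at $x\in\mathcal F$,*

$$m_k^*(y)+\tfrac12(y-x)^\top H_k(y-x)\geqslant\psi_k+\tfrac\kappa2\|y-y^k\|^2\quad\text{for all }y\in\mathbf C,\tag{6}$$

$$\delta_k\geqslant-\psi_k\geqslant\tfrac\kappa2\|d_k\|^2,\qquad\|d_k\|\leqslant2\|g_0\|/\lambda_k.\tag{7}$$

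**Proof.** Expand the left side of (6) about $y^k$. The constant term is $\psi_k$, the linear term is nonnegative on $\mathbf C$ by the choice of $m_k^*$, and $H_k\succeq\kappa I$. This proves (6). Taking $y=x$ gives $-\psi_k\geqslant\frac\kappa2\|d_k\|^2$. The rest of (7) follows from $\delta_k=-\psi_k+\frac{\tau_k}2\|d_k\|^2$ and $0\geqslant\psi_k\geqslant g_0^\top d_k+\frac{\lambda_k}2\|d_k\|^2$. □

Our condition on recycling is the following.

**(R)** There are an integer $N\geqslant0$ and a number $D>0$ such that, for every $j$, each plane recycled into the $j$th inner loop lies below the pointwise supremum of the cuts

$$m_{y,g}(\cdot,x^i),\qquad\max\{1,j-N\}\leqslant i\leqslant j,\quad\|y-x^i\|\leqslant D,\quad g\in\partial_1F(y,x^i).$$

Without recycling, (R) is void. The case $N=0$ is the bound in [3, Lemma 6.1(i)]. Condition (R) also holds if no cut is carried through more than $N$ serious steps, alone or within an aggregate. Indeed, each recycled plane then lies below a convex combination of recent cuts, and (7) bounds the steps uniformly for $x\in S$.

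By (7), all trial steps issued from points of $S$ lie in a bounded set. Fix an open ball $\Omega$ containing this set and all points within distance $D$ of $S$. Let $L>0$ be a Lipschitz constant of $f$ and $h$ on $\Omega$. A cut with $y\in\Omega$ is $L$-Lipschitz, and this property is preserved by convex combinations and shifts.

Until Section 7, an *inner loop at $x$* means the loop at $x=x^j$ in a run with $x^1,\dots,x^j\in S$. In such a loop $\|g_0\|\leqslant L$, and every $\phi_k$ is $L$-Lipschitz.

## 4. Lower-$C^1$ and upper-$C^1$ functions

A function $p$ is *lower-$C^1$* at $\bar x$ if, near $\bar x$, it has the form $p(y)=\max_{s\in\Sigma}G(y,s)$, with $\Sigma$ compact and with $G$ and $\nabla_1G$ jointly continuous. It is *upper-$C^1$* at $\bar x$ if $-p$ has this form. In the first case, by [14, Theorem 10.31],

$$\partial p(y)=\operatorname{conv}\{\nabla_1G(y,s):G(y,s)=p(y)\}\quad\text{for $y$ near $\bar x$.}$$

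**Lemma 4.1.** *Let $\varepsilon>0$. For all $x,y$ sufficiently close to $\bar x$, the inequality*

$$p(y)-p(x)\leqslant g^\top(y-x)+\varepsilon\|y-x\|$$

*holds for all $g\in\partial p(y)$ if $p$ is lower-$C^1$ at $\bar x$, and for all $g\in\partial p(x)$ if $p$ is upper-$C^1$ at $\bar x$.*

**Proof.** Let $p$ be lower-$C^1$. Since $\Sigma$ is compact, there is a ball about $\bar x$ on which every $\nabla_1G(\cdot,s)$ varies by at most $\varepsilon$. If $x,y$ lie in this ball and $G(y,s)=p(y)$, the mean value theorem gives

$$p(y)-p(x)\leqslant G(y,s)-G(x,s)\leqslant\nabla_1G(y,s)^\top(y-x)+\varepsilon\|y-x\|.$$

Now take convex combinations. For upper-$C^1$ functions, apply this to $-p$ with $x$ and $y$ exchanged. □

**Lemma 4.2.** *For $\bar x\in\mathcal F$ and $\varepsilon>0$ there is $r>0$ such that*

$$F(y^k,x)\leqslant M_k+\varepsilon\|d_k\|$$

*for every null step of an inner loop at $x$ with $\|x-\bar x\|\leqslant r$ and $\|d_k\|\leqslant r$.*

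**Proof.** Write $y=y^k$ and $d=d_k$. Choose $r$ so that $(c+q/2)r\leqslant\varepsilon/2$ and so that Lemma 4.1 applies to $f$ and $h$, with $\varepsilon/2$, within distance $2r$ of $\bar x$. We claim that

$$F(y,x)\leqslant\max\{g_0^\top d,\,g_k^\top d\}+\tfrac\varepsilon2\|d\|.\tag{8}$$

Decompose $g_k$ as in (2). Since $h(x)\leqslant0$, we have $h(y)\leqslant g_h^\top d+\frac\varepsilon2\|d\|$. This proves (8) if $\nu=0$. If $f$ is lower-$C^1$ at $\bar x$, then also $f(y)-f(x)\leqslant g_f^\top d+\frac\varepsilon2\|d\|$, and (8) follows from (2). In the remaining case $\nu>0$ and $f$ is upper-$C^1$ at $\bar x$, so $F(y,x)=f(y)-f(x)\leqslant g_0^\top d+\frac\varepsilon2\|d\|$.

By (4), $m_0(y)=g_0^\top d$ and $m_k(y)=\min\{F(y,x),\,g_k^\top d-c\|d\|^2\}$. Therefore (8) gives

$$M_k\geqslant F(y,x)-\tfrac\varepsilon2\|d\|-(c+\tfrac q2)\|d\|^2\geqslant F(y,x)-\varepsilon\|d\|.\qquad\square$$

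## 5. Common descent point

Cuts drawn near a noncritical point all decrease along one direction. Cuts drawn farther away start a fixed amount below zero, because of the downshift. A short step in that direction therefore makes all of them uniformly negative.

**Lemma 5.1.** *Let $\bar x\in\mathcal F$ be noncritical. Every neighborhood of $\bar x$ contains a point $u\in\mathbf C$ for which there are $\eta,r>0$ such that*

$$m_{y,g}(u,x)\leqslant-\eta\quad\text{for all }y\in\Omega,\ g\in\partial_1F(y,x),$$

*whenever $x\in\mathcal F$, $\|x-\bar x\|\leqslant r$ and $f(x)\geqslant f(\bar x)$.*

**Proof.** The convex function $P(z)=\max\{g^\top(z-\bar x):g\in\partial_1F(\bar x,\bar x)\}$ has subdifferential $\partial_1F(\bar x,\bar x)$ at $\bar x$. Since $\bar x$ is noncritical, it does not minimize $P$ over $\mathbf C$. Choose $v$ and $\alpha>0$ with $\bar x+v\in\mathbf C$ and $P(\bar x+v)<-\alpha$. Then $\partial_1F(\bar x,\bar x)$ lies in the open half-space $W=\{g:g^\top v<-\alpha\}$.

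We claim that, for some $r_0>0$,

$$\partial_1F(y,x)\subset W\quad\text{if }x\in\mathcal F,\ f(x)\geqslant f(\bar x),\ \|x-\bar x\|\leqslant r_0,\ \|y-x\|\leqslant r_0.\tag{9}$$

If $h(\bar x)<0$, then $\partial_1F(y,x)=\partial f(y)$ for $x,y$ near $\bar x$, and (9) follows from upper semicontinuity. Suppose $h(\bar x)=0$. For $g\in\partial h(\bar x)$, Lemma 4.1 gives

$$t\,g^\top v\leqslant h(\bar x+tv)+o(t)\leqslant F(\bar x+tv,\bar x)+o(t)\leqslant tP(\bar x+v)+o(t)\quad\text{as }t\downarrow0,$$

so $\partial h(\bar x)\subset W$. When $f(x)\geqslant f(\bar x)$ we have $F(\cdot,x)=\max\{F(\cdot,\bar x)+f(\bar x)-f(x),\,h\}$. Hence $\partial_1F(y,x)\subset\operatorname{conv}(\partial_1F(y,\bar x)\cup\partial h(y))$, and upper semicontinuity again yields (9).

Take any $t\in(0,1]$ with $t(\alpha+L\|v\|)\leqslant cr_0^2$, and let $x$ be as in (9). For $y\in\Omega$ and $g\in\partial_1F(y,x)$,

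$$m_{y,g}(x+tv,x)\leqslant-c\|y-x\|^2+t\,g^\top v\leqslant-t\alpha.$$

The last inequality holds by (9) if $\|y-x\|\leqslant r_0$, and by the choice of $t$ otherwise. These cuts are $L$-Lipschitz, so the lemma holds with $u=\bar x+tv$, $\eta=t\alpha/2$ and $r=\min\{r_0,\eta/L\}$. Since $t$ can be arbitrarily small, $u$ can be arbitrarily close to $\bar x$. □

## 6. Analysis of the inner loop

**Proposition 6.1.** *Let $\bar x\in\mathcal F$, $u\in\mathbf C$ and $\eta>0$. There are $r,\delta>0$ with the following property. Consider an inner loop at a point $x$ with $\|x-\bar x\|\leqslant r$, and suppose all its models satisfy $\phi_k(u)\leqslant-\eta$. Then $\delta_k\geqslant\delta$ throughout, and the loop ends with a serious step $x^+$ satisfying $F(x^+,x)\leqslant-\gamma\delta$.*

**Proof.** (a) *The predicted decrease is at least a fixed multiple of $1/\lambda_k$.* Let $R=\sup_{z\in S}\|u-z\|$ and $\chi=1+2q/\kappa$, so that $H_k\preceq(\lambda_k+2q)I\preceq\chi\lambda_kI$. For $t\in[0,1]$, convexity of $\phi_k$ and $\mathbf C$ gives

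$$\psi_k\leqslant\Psi_k(x+t(u-x))\leqslant-t\eta+\tfrac12t^2\chi\lambda_kR^2.$$

Fix $s\in(0,\kappa]$ so small that $\sigma=s\eta-\frac12s^2\chi R^2$ is positive. Taking $t=s/\lambda_k$ and using (7), we obtain

$$\delta_k\geqslant\frac{\sigma}{\lambda_k}\geqslant\frac{\sigma}{2L}\|d_k\|.\tag{10}$$

(b) *The proximity parameter is bounded.* Let $r$ be given by Lemma 4.2 for $\varepsilon=(\tilde\gamma-\gamma)\sigma/(2L)$. Suppose $y^k$ is a null step and $\tau_k\geqslant q+2L/r$. Then $\|d_k\|\leqslant2L/\lambda_k\leqslant r$, so Lemma 4.2 and (10) give

$$M_k\geqslant F(y^k,x)-\varepsilon\|d_k\|>-\gamma\delta_k-(\tilde\gamma-\gamma)\delta_k=-\tilde\gamma\delta_k.$$

Thus Step 6 does not increase $\tau_k$. It follows that $\tau_k\leqslant\bar\tau:=\max\{T,\theta(q+2L/r)\}$ for all $k$. By (10), $\delta_k\geqslant\delta:=\sigma/(q+\bar\tau)$. Neither $r$ nor $\delta$ depends on the particular loop.

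(c) *The loop ends.* Suppose it does not. By (b), $\tau_k$ is constant for large $k$, and we consider only such $k$. From $\phi_{k+1}\geqslant m_k^*$ and (6),

$$0\geqslant\psi_{k+1}\geqslant\psi_k+\tfrac\kappa2\|y^{k+1}-y^k\|^2.$$

Hence $\psi_k$ converges and $y^{k+1}-y^k\to0$. The functions $\Psi_k$ now share their quadratic term, so they have a common Lipschitz constant $L'$ on $\Omega$. Since $\tau_k$ is not increased, $M_k>-\tilde\gamma\delta_k$. Together with (5), this gives

$$(1-\tilde\gamma)\delta<M_k+\delta_k\leqslant\phi_{k+1}(y^k)-\phi_k(y^k)=\Psi_{k+1}(y^k)-\psi_k\leqslant\psi_{k+1}-\psi_k+L'\|y^{k+1}-y^k\|.$$

The right side tends to $0$, a contradiction. So some $y^k$ is accepted, and then $F(y^k,x)\leqslant-\gamma\delta_k\leqslant-\gamma\delta$. □

## 7. Convergence of the outer loop

**Theorem 7.1** (cf. [3, Theorem 9.1]). *Assume* (H) *and, if planes are recycled,* (R). *Then every inner loop of Algorithm 3.1 is finite, all serious iterates $x^j$ are feasible for* (1)*, and one of the following holds.*

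(*i*) *The algorithm stops at a critical point $x^{j^*}$. It is a Fritz John point of* (1)*, and a Karush–Kuhn–Tucker point if $j^*>1$.*

(*ii*) *The sequence $x^j$ is infinite and bounded, and each accumulation point $x^*$ is critical. In particular, $x^*$ is a Fritz John point of* (1)*, and it is a critical point of constraint violation or a Karush–Kuhn–Tucker point.*

**Proof.** We first argue by induction on $j$. Suppose that $x^1,\dots,x^j$ lie in $S$, that their $f$-values strictly decrease, and that $x^j$ is noncritical. The finitely many recycled planes are at most $-c\|x^j-x^{j-1}\|^2<0$ at $x^j$, so they are all negative on a neighborhood of $x^j$. Apply Lemma 5.1 with $\bar x=x^j$ and with $u$ in this neighborhood. After decreasing $\eta$, we have $\phi_1(u)\leqslant-\eta$, and $m_k(u)\leqslant-\eta$ for all $k$. By (5), $\phi_k(u)\leqslant-\eta$ for all $k$.

By Proposition 6.1, all $\delta_k$ are positive and the loop ends at a point $x^{j+1}\in\mathbf C$ with $F(x^{j+1},x^j)<0$. This means

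$$f(x^{j+1})<f(x^j)\quad\text{and}\quad h(x^{j+1})<0,$$

so $x^{j+1}\in S$ and the induction continues. If the algorithm stops, (*i*) follows from (3), because for $j^*>1$ the inequality $h(x^{j^*})<0$ forces $\nu=1$.

Suppose now that the sequence is infinite. It lies in the bounded set $S$. Let $x^j\to x^*$ along an infinite set $J$ of indices. Then $x^*\in\mathcal F$, and the whole sequence $f(x^j)$ decreases to $f(x^*)$. By (7) and the acceptance test,

$$\tfrac{\gamma\kappa}2\|x^{j+1}-x^j\|^2\leqslant-F(x^{j+1},x^j)\leqslant f(x^j)-f(x^{j+1})\to0.\tag{11}$$

In particular, $x^{j-N},\dots,x^j$ all tend to $x^*$ along $J$.

Assume that $x^*$ is noncritical, and take $u$ and $\eta$ from Lemma 5.1 with $\bar x=x^*$. For large $j\in J$, that lemma applies at each of $x^{j-N},\dots,x^j$. Hence the cuts of the $j$th loop, including $m_0$, are at most $-\eta$ at $u$, and by (R) so are its recycled planes. By (5), all models of this loop satisfy $\phi_k(u)\leqslant-\eta$. Proposition 6.1 gives $F(x^{j+1},x^j)\leqslant-\gamma\delta$ for all large $j\in J$, with $\delta>0$ independent of $j$. This contradicts (11). So $x^*$ is critical, and (3) gives the rest of (*ii*). □

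**Remark 7.2.** We took $g_0\in\partial f(x)$ as in [3], but any $g_0\in\partial_1F(x,x)$ will do. The two sets coincide when $h(x)<0$, so only the first loop is affected. For that loop Lemma 4.2 is needed only with $x=\bar x$, and $g_0$ matters only if $f$ is upper-$C^1$ there. For $y$ near $x$, each $g_f\in\partial f(y)$ is within $\varepsilon/4$ of $\partial f(x)$, by upper semicontinuity. Lemma 4.1, applied with $\varepsilon/4$, then gives $f(y)-f(x)\leqslant g_f^\top d+\frac\varepsilon2\|d\|$. So (8) follows as in the lower-$C^1$ case.

The next example shows that (R) cannot simply be omitted, even for smooth data.

**Example 7.3.** Let $\mathbf C=\mathbb R$ and $h\equiv-1$. Let $f$ be a smooth function with $f(x)=-x$ for $x\leqslant\frac23$ and $f(x)=x-\frac12$ for $x\geqslant1$. Take $x^1=0$, $Q_j=0$, $c=\frac12$ and $\kappa<\tau_1^\sharp=1<T$. Then (H) holds. The first trial step $y^1=1$ is a null step. It produces the cut $m(y)=y-\frac12$ and leaves the proximity parameter unchanged.

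At a point $x\in[0,\frac12)$, consider the model $\max\{x-y,\,m(y)\}$ with $\tau_k\leqslant1$. The tangent program is solved at the kink $x^+=x+d$, where $d=\frac12(\frac12-x)$. The actual and predicted decreases both equal $d$, so the step is serious and the parameter stays at most $1$. Moreover $m(x^+)+cd^2=-d+\frac12d^2<0$, so recycling leaves $m$ unchanged.

If $m$ is recycled at every serious step, we therefore get $x^j=\frac12-2^{-j}\to\frac12$. The limit is not a Fritz John point, since $f'(\frac12)=-1$ and $h(\frac12)<0$. Thus the bound in [3, Lemma 6.1(i)] has to be read as a restriction on recycling, and it is the case $N=0$ of (R).

## 8. Conclusion

Under (H) and (R), convergence of Dao's method follows from a single local fact: near a noncritical point, each inner loop ends and lowers the objective by a fixed amount. The downshift supplies a point at which all working models are uniformly negative, and the lower-$C^1$ or upper-$C^1$ property then keeps the proximity parameter bounded. The variants in [3] with an infeasible start or inexact subgradients have not been considered here.
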